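# Testing Low Rank by Counting Pivots

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the problem of deciding, from a few entries, whether an $m\times n$ matrix has rank at most $d$ or is $\epsilon$-far from every such matrix. The main result of Li, Wang and Woodruff (KDD 2014) is an adaptive tester with $O(d^2/\epsilon)$ queries. It comes with a lower bound for non-adaptive testers and a non-adaptive tester for $d=1$. We give short, self-contained proofs of all three results, each in a stronger form.

- The $O(d^2/\epsilon)$ bound follows from one step of Gaussian elimination and one expectation. It holds over every field and for all $m$ and $n$.
- The $\Omega(\log(1/\epsilon)/\epsilon)$ lower bound reduces to a geometric sum. A short addition raises it to $\Omega(d^2\log(1/\epsilon)/\epsilon)$ over the reals.
- The same elimination, run along a staircase of entries, is a non-adaptive tester with $O(d^2\log(1/\epsilon)/\epsilon)$ queries for every $d$. This matches the lower bound.

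**Keywords:** Gaussian elimination, matrix rank, property testing

## 1. INTRODUCTION

Many methods for large data sets, robust PCA among them, assume that the data matrix has low rank once a few corrupted entries are repaired. Property testing offers a cheap check of this assumption.

A matrix $A\in\mathbb F^{m\times n}$ is *$\epsilon$-far* if it differs from every matrix of rank at most $d$ in at least $\epsilon mn$ entries. In the Rank problem, an algorithm queries entries of $A$ and must accept if $\operatorname{rank}(A)\le d$ and reject if $A$ is $\epsilon$-far. It is *non-adaptive* if it selects all its queries before seeing any answer. Throughout, $d\ge1$ and $[k]=\{1,\dots,k\}$.

Krauthgamer and Sasson [6] solved the problem with $O(d^2/\epsilon^2)$ queries. The main theorem of Li, Wang and Woodruff [7] lowers this to $O(d^2/\epsilon)$ adaptive queries, with one-sided error and success probability $0.99$. Their proof grows a full-rank submatrix. It repairs $A$ in two stages to show that many entries extend the submatrix, assumes $\min(m,n)=\omega(d/\epsilon)$ to pay for the first stage, and ends with a Chernoff bound. The simplest treatment we know is that of Parnas [8, Section 3]. She replaces the repair by the Schur complement determinant formula, treats indices already in the submatrix separately, and takes a union bound over phases.

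For non-adaptive algorithms, [7] gives a lower bound of $\Omega(\log(1/\epsilon)/\epsilon)$ and, for $d=1$, an upper bound of $O(\log^2(1/\epsilon)/\epsilon)$. Balcan, Li, Woodruff and Zhang [1] noted an omission in the proof of the upper bound, repaired it, and determined the complexity for all $d$ to be $\tilde\Theta(d^2/\epsilon)$. Their tester's analysis classifies extensions by "augment patterns", keeps a partly observed submatrix in a canonical form, and repeatedly "rebases" it towards a corner of the sample.

This suggests two questions.

1. Does the adaptive proof need to reason about full-rank submatrices at all?
2. Can the non-adaptive proof do without augment patterns and rebasing?

**Our Contributions:** Both of our testers run Gaussian elimination along a random list of positions and count the pivots.

1. Theorem 1 is the main theorem of [7], without the assumption on $m$ and $n$. Its proof uses no repair argument, matrix inverse, determinant, case analysis, phases or concentration bound. The tester is essentially that of [7], and our residual is the Schur complement of [8] computed one pivot at a time. The earlier proofs were already short, and what we contribute here is a more elementary analysis.
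2. Theorem 2 is the lower bound of [7], and Theorem 3 multiplies it by $d^2$.
3. Theorem 4 gives a non-adaptive tester with $O(d^2\log(1/\epsilon)/\epsilon)$ queries, improving on [1] and [7]. This is the largest simplification: a leave-one-out argument replaces augment patterns, canonical forms and rebasing.

No proof below relies on a result from the cited papers. We do not treat the separate results of [7] on the row model and stable rank.

**Paper Outline:** Section 2 contains the complete proof of the main theorem. Section 3 proves the lower bounds, and Section 4 gives the non-adaptive tester.

## 2. ADAPTIVE ALGORITHM FOR THE RANK PROBLEM

The analyses in [6, 7, 8] follow a submatrix whose rank goes up. We follow a residual matrix whose rank goes down.

*Definition 1.* To *scan* $A$ along a list of positions, start with the *residual* $R=A$ and visit the positions in order. At $(x,y)$, do nothing if $R(x,y)=0$. Otherwise *pivot*:

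$$R\ \leftarrow\ R-\frac{R(\cdot,y)\,R(x,\cdot)}{R(x,y)}. \tag{1}$$

Here $R(\cdot,y)$ is column $y$ and $R(x,\cdot)$ is row $x$. This is the usual elimination step. As in adaptive cross approximation [2], we evaluate $R$ only where it is needed.

**LEMMA 1.** *A scan makes at most $\operatorname{rank}(A)$ pivots. If $A$ is $\epsilon$-far and at most $d$ pivots have been made, then at least an $\epsilon$-fraction of the entries of $R$ are non-zero.*

PROOF. A pivot subtracts a multiple of row $x$ from every row and turns the non-zero column $y$ into zero. The row space of $R$ therefore shrinks strictly, which proves the first claim.

Each pivot subtracts a matrix of rank one. After at most $d$ pivots, $A-R$ thus has rank at most $d$, and it differs from $A$ exactly where $R$ is non-zero. □

> **Algorithm 1** Adaptive tester
>
> 1. Scan $A$ along $T=\lceil100(d+1)/\epsilon\rceil$ independent, uniformly random positions.
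> 2. Stop and reject as soon as $d+1$ pivots have been made. If this never happens, accept.

**THEOREM 1.** *Over any field and for all $m,n$, Algorithm 1 reads at most $(2d+1)T=O(d^2/\epsilon)$ entries. It always accepts if $\operatorname{rank}(A)\le d$, and it rejects with probability at least $0.99$ if $A$ is $\epsilon$-far.*

PROOF. By Lemma 1, a matrix of rank at most $d$ is always accepted.

Let $A$ be $\epsilon$-far. Each of the $T$ steps is reached with probability at least $\Pr\{\text{accept}\}$. Given that a step is reached, Lemma 1 shows that it pivots with probability at least $\epsilon$. Hence

$$d+1\ \ge\ \mathbb E[\text{number of pivots}]\ \ge\ T\epsilon\Pr\{\text{accept}\},$$

so $\Pr\{\text{accept}\}\le0.01$.

It remains to count queries. By (1), a pivot inside a submatrix updates that submatrix from its own entries. Let $I$ and $J$ be the rows and columns of the pivots so far, so that $|I|,|J|\le d$. We obtain $R(x,y)$ by repeating these pivots on the submatrix of $A$ indexed by $(I\cup\{x\})\times(J\cup\{y\})$. The entries in $I\times J$ were already read at the latest pivot, so at most $2d+1$ entries are new. □

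## 3. LOWER BOUNDS FOR NON-ADAPTIVE ALGORITHMS

In this section $\mathbb F=\mathbb R$, $\epsilon\le1/2$, $m,n\ge2d/\epsilon$ and $\ell=\lfloor\log_2(1/\epsilon)\rfloor$. Algorithms may err with probability $1/3$ on both kinds of input.

### 3.1 Adaptivity Is Necessary

**THEOREM 2.** *Every non-adaptive algorithm for the Rank problem makes at least $\ell/(192\epsilon)$ queries in the worst case.*

As in [7], we hide the input in a rectangle of random shape. Our low-rank input has constant rows on that rectangle, so only queries sharing a row can reveal anything.

> **Algorithm 2** Hidden rectangle
>
> 1. Pick $s\in[\ell]$ uniformly, and set $p=2^{1-s}$ and $q=2^{s-\ell}$.
> 2. Independently pick uniform sets $X\subseteq[m]$ and $Y\subseteq[n]$ of sizes $\lceil pm\rceil$ and $\lceil qn\rceil$.
> 3. For a matrix $M$ drawn independently of these choices, let $M^\circ$ equal $M$ on $X\times Y$ and $0$ elsewhere.

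We have $2\epsilon\le pq<4\epsilon$ and $p,q\le1$. It follows that $4d\le|X|\le2pm$ and $4d\le|Y|\le2qn$.

The first lemma is Valiant's parameter count [9].

**LEMMA 2.** *If $M$ has a density on $\mathbb R^{m\times n}$, then $M^\circ$ is almost surely $\epsilon$-far.*

PROOF. Fix $X$ and $Y$. On $X\times Y$, a matrix of rank at most $d$ is a product of an $|X|\times d$ and a $d\times|Y|$ matrix. Its entries are thus polynomials in $d(|X|+|Y|)\le|X||Y|/2$ parameters. On any set of more than $|X||Y|/2$ positions of the rectangle, the attainable values form a set of measure zero. There are finitely many such sets of positions. So almost surely, $M^\circ$ differs from every matrix of rank at most $d$ in at least $|X||Y|/2\ge\epsilon mn$ entries. □

The second lemma averages over shapes. Bshouty [4, Section 5] uses the same sum of $\min(z,1/z)$ for the binary rank.

**LEMMA 3.** *Fix a set $Q$ of positions and an integer $t\ge1$. Call a row* heavy *if it contains more than $t$ positions of $Q\cap(X\times Y)$. The expected number of heavy rows is at most $64\epsilon|Q|/(t\ell)$.*

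PROOF. Take a row with $b\ge1$ positions of $Q$, and let $W$ count those whose column lies in $Y$. Condition on $s$ and put $z=2bq/t$. Since $\mathbb E[W(W-1)]\le(2bq)^2$, Markov's inequality gives $\Pr\{W>t\}\le\min(1,z^2)$. Independently, the row lies in $X$ with probability at most $2p$. So it is heavy with probability at most

$$2p\min(1,z^2)=2pz\min(z,1/z)\le\frac{16\epsilon b}{t}\min(z,1/z).$$

Increasing $s$ by one doubles $z$, so the values of $\min(z,1/z)$ sum to at most $4$. Now average over $s$ and sum over the rows. □

PROOF OF THEOREM 2. Let $Z$ have independent $N(0,1)$ entries. Let $B$ have constant rows whose values are independent $N(0,1)$ variables. Then $B^\circ$ has rank at most $1$, and $Z^\circ$ is almost surely $\epsilon$-far. Hence, for some fixed choice of the algorithm's coins, the acceptance probabilities on $B^\circ$ and $Z^\circ$ differ by at least $1/3$. Let $Q$ be the resulting query set, and take $t=1$.

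Condition on a rectangle with no heavy row. For both inputs, the answers are independent $N(0,1)$ variables inside the rectangle and zeros outside it. Therefore

$$1/3\le\Pr\{\text{some row is heavy}\}\le64\epsilon|Q|/\ell.\qquad\square$$

### 3.2 The Dependence on $d$

The next bound is not needed to recover the results of [7]. It shows that the tester of Section 4 is optimal over the reals.

**THEOREM 3.** *Every non-adaptive algorithm for the Rank problem makes at least $d^2\ell/(1536\epsilon)$ queries in the worst case.*

PROOF. As in the one-sided bound of [4], we reserve half of the rank for heavy rows. Let $t=\lceil d/2\rceil$ and $h=\lfloor d/2\rfloor$. Define

$$C(x,y)=\varphi_x(y)+\psi_y(x),$$

where each $\varphi_x$ is a polynomial of degree less than $t$, each $\psi_y$ is a polynomial of degree less than $h$ (zero if $h=0$), and all coefficients are independent $N(0,1)$ variables. Then $\operatorname{rank}(C^\circ)\le t+h=d$.

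Let $Z$ be as above, independent of $C$. Choose $\delta>0$ so that, on every set of positions where $C$ has a non-singular covariance matrix $\Sigma$, the laws of $C$ and $C+\delta Z$ are within total variation distance $1/6$. This is possible because there are finitely many such sets and $N(0,\Sigma+\delta^2I)\to N(0,\Sigma)$ in total variation as $\delta\to0$.

By Lemma 2, $(C+\delta Z)^\circ$ is almost surely $\epsilon$-far. Fix coins for which the acceptance probabilities on this input and on $C^\circ$ differ by at least $1/3$, and let $Q$ be the query set.

Condition on a rectangle with at most $h$ heavy rows. Then $C$ can take any prescribed values on $Q\cap(X\times Y)$. Indeed, first fit the heavy rows by interpolating with the $\psi_y$, taking $\varphi_x=0$ on those rows. Then fit each other row by interpolating with its own $\varphi_x$. The linear map from the coefficients to these values is therefore onto, so their covariance matrix is non-singular. By Lemma 3 and Markov's inequality,

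$$\frac13\le\frac16+\Pr\{\text{more than $h$ rows are heavy}\}\le\frac16+\frac{64\epsilon|Q|}{t(h+1)\ell}.$$

The theorem follows since $t(h+1)\ge d^2/4$. □

## 4. NON-ADAPTIVE ALGORITHM FOR EVERY RANK

We return to an arbitrary field and arbitrary $m,n$, with $\epsilon\le1/2$. Like [1, 7], we query a staircase inside a random submatrix. Put $N=\lceil2/\epsilon\rceil$, $K=10d$, and

$$H=\{(i,j)\in[N]^2: i\le\lceil N/j\rceil\},\qquad 
\Lambda=\{(a,b)\in[KN]^2:(\lceil a/K\rceil,\lceil b/K\rceil)\in H\}.$$

Thus $\Lambda$ arises from $H$ by replacing each element with a $K\times K$ block. We call its elements *cells*. The set $\Lambda$ is closed under decreasing either coordinate.

> **Algorithm 3** Non-adaptive tester
>
> 1. Draw $x_1,\dots,x_{KN}\in[m]$ and $y_1,\dots,y_{KN}\in[n]$ uniformly and independently. The cell $(a,b)$ stands for the position $(x_a,y_b)$.
> 2. Query $A$ at all cells of $\Lambda$.
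> 3. Scan $A$ along these cells in lexicographic order. Accept if there are at most $d$ pivots, and reject otherwise.

The number of queries is at most $K^2|H|\le K^2N(2+\ln N)=O(d^2\log(1/\epsilon)/\epsilon)$.

We first check that Step 3 needs no further queries. This is a form of the known fact that lexicographic pivoting reveals the ranks of all leading submatrices [5]. See [10] for the related theory of minimal rank completions.

**LEMMA 4.** *The queried entries determine the residual on $\Lambda$ throughout the scan, and the final residual vanishes on $\Lambda$.*

PROOF. Write $r_{ab}=R(x_a,y_b)$. We show by induction that $r$ is known on $\Lambda$ and is zero on all cells already visited. A step without a pivot preserves both properties.

A pivot at $(a,b)$ subtracts $r_{a'b}\,r_{ab'}/r_{ab}$ from $r_{a'b'}$. If $a'<a$, then $(a',b)$ is an earlier cell of $\Lambda$, so $r_{a'b}=0$. Likewise $r_{ab'}=0$ if $b'<b$. Hence only cells with $a'\ge a$ and $b'\ge b$ can change. None of them precedes $(a,b)$, and $r_{ab}$ itself becomes zero. If such a cell lies in $\Lambda$, then so do $(a',b)$ and $(a,b')$, so its new value is known. □

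Next we show that one random copy of $H$ meets any dense set with constant probability.

**LEMMA 5.** *Let $S\subseteq[m]\times[n]$ with $|S|\ge\epsilon mn$. Let $u_1,\dots,u_N\in[m]$ and $v_1,\dots,v_N\in[n]$ be uniform and independent. With probability at least $1/3$, some $(i,j)\in H$ has $(u_i,v_j)\in S$.*

PROOF. Let $\rho(x)$ be the fraction of row $x$ that lies in $S$, and number the rows so that $\rho$ is non-increasing. Put $w_j=\rho(\lceil jm/N\rceil)$ for $j\in[N]$. The function $\tau\mapsto\rho(\lceil\tau m\rceil)$ on $(0,1]$ has integral at least $\epsilon$. It is at most $1$ everywhere and at most $w_j$ for $\tau\ge j/N$. Therefore

$$\sigma:=\sum_{j=1}^N w_j\ \ge\ \epsilon N-1\ \ge\ 1.$$

Call $j$ *good* if $\rho(u_i)\ge w_j$ for some $i\le\lceil N/j\rceil$. At least a $j/N$ fraction of the rows satisfy $\rho\ge w_j$, so $j$ is good with probability at least $\gamma:=1-1/e$. Hence $V=\sigma^{-1}\sum_{j\text{ good}}w_j$ lies in $[0,1]$ and has mean at least $\gamma$.

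Condition on the $u_i$. For each good $j$, the column $v_j$ yields a pair in $S$ with probability at least $w_j$, independently of the other columns. The conditional probability of success is thus at least

$$1-e^{-\sigma V}\ \ge\ 1-e^{-V}\ \ge\ \gamma V,$$

where the last step uses concavity. Taking expectations gives at least $\gamma^2>1/3$. □

The final step uses the fact that deleting a cell where no pivot occurred does not affect the scan. This is the leave-one-out principle for stable sample compression in learning theory; see Bousquet, Hanneke, Moran and Zhivotovskiy [3]. Bshouty [4] uses a related compression argument, with a union bound, for the binary rank.

**THEOREM 4.** *Algorithm 3 always accepts if $\operatorname{rank}(A)\le d$, and it accepts with probability at most $5/6$ if $A$ is $\epsilon$-far. Rejecting when any of $26$ independent runs rejects therefore gives a non-adaptive tester with one-sided error, success probability at least $0.99$, and $O(d^2\log(1/\epsilon)/\epsilon)$ queries.*

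PROOF. The first claim follows from Lemma 1. Let $A$ be $\epsilon$-far.

Split $[KN]$ into $K$ *groups* by residue modulo $K$. The cells with both coordinates in group $g$ form a copy $H_g$ of $H$. For the analysis only, let *scan $g$* be the scan of $A$ that skips every cell with at least one coordinate in group $g$. Let $E_g$ be the event that scan $g$ makes at most $d$ pivots and its final residual vanishes on $H_g$.

Condition on all $x_a$ and $y_b$ with indices outside group $g$. This fixes scan $g$, while the samples of group $g$ remain uniform and independent. If scan $g$ makes at most $d$ pivots, then by Lemma 1 its final residual has at least $\epsilon mn$ non-zero entries. Applying Lemma 5 to their positions gives $\Pr\{E_g\}\le2/3$.

Now suppose that the algorithm accepts. The coordinates of its at most $d$ pivot cells lie in at most $2d$ groups. For every other group $g$, scan $g$ skips only cells where the full scan did nothing. It therefore has the same pivots and the same final residual, which vanishes on $H_g\subseteq\Lambda$ by Lemma 4. So at least $8d$ of the $10d$ events $E_g$ occur. By Markov's inequality,

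$$\Pr\{\text{accept}\}\le\frac{10d\cdot(2/3)}{8d}=\frac56.$$

Finally, $(5/6)^{26}<0.01$. □
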